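# Minimal times and critical damping exponents for boundary control of the structurally damped plate in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $u_{tt}+\Delta^2u+\rho(-\Delta)^\alpha u_t=0$, with $0<\alpha<1$ and $0<\rho<2$, in the unit ball of $\mathbb R^N$. A Dirichlet or moment control acts on an open part of the boundary. For the disk and $\alpha<1/2$, Avdonin and Edward state null controllability from any arc in any time. We show that this does not extend to balls with $N\ge3$. There, the minimal control time from a cap of radius $r<\pi/2$ is infinite if $\alpha<1/2$, equals $\frac2\rho\log\frac1{\sin r}$ if $\alpha=1/2$, and is zero if $\alpha>1/2$. For $N=3$ and $\alpha=1/2$, a small connected Lipschitz patch $\delta D$ has minimal time $-\frac2\rho\log(\delta\operatorname{cap}\overline D)+O(\delta)$, where cap is logarithmic capacity. This can exceed the bound given by Gaussian beams. Finally, for $N=3$, every exponent in $(0,1/2]$ is the critical exponent of some open control set, with any prescribed positive minimal time.

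*Key words:* vibrating plate, structural damping, minimal time, spherical harmonics, logarithmic capacity.

## 1 Introduction

Let $\Omega$ be the unit ball of $\mathbb R^N$, $N\ge2$, and let $\Gamma_1$ be a nonempty open subset of $\Gamma=\partial\Omega$. Put $\Sigma_1=\Gamma_1\times(0,T)$. Let $A=-\Delta$ be the Dirichlet Laplacian, and let $X^s$ be the scale of spaces associated with $A^{s/2}$. Throughout, $0<\alpha<1$ and $0<\rho<2$. We consider

$$
\begin{aligned}
&u_{tt}+A^2u+\rho A^\alpha u_t=0 &&\text{in }\Omega\times(0,T),\\
&u=f,\quad \Delta u=g &&\text{on }\Sigma_1,\\
&u=\Delta u=0 &&\text{on }(\Gamma\setminus\Gamma_1)\times(0,T),\\
&u(\cdot,0)=u^0,\quad u_t(\cdot,0)=u^1,
\end{aligned}\tag{1.1}
$$

with $f,g\in L^2(\Sigma_1)$. Solutions are defined by transposition, as in [3]; see Section 2.1.

We call (1.1) *null controllable in time $T$* if, for every real $s$, each state in $X^s\times X^{s-2}$ can be brought to rest at time $T$ by $f$ alone, and also by $g$ alone. We say that null controllability *fails in time $T$* if, for every $s$, some such state cannot be brought to rest even with both controls. The notation $T_{\min}=T_0\in[0,\infty]$ means that the first property holds for all $T>T_0$ and the second for all $T<T_0$.

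Theorem 4 of [3] states that the disk can be controlled from any arc in any time when $\alpha<1/2$. Our purpose is to find how far such a statement can be extended to balls.

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. We write $\|\cdot\|_U$ for the norm of $L^2(U)$ and $\|\cdot\|$ for that of $L^2(\Gamma)$. For a nonempty open set $U\subset\Gamma$, define

$$
m_\ell(U)=\min_{Y\in\mathcal H_\ell,\ \|Y\|=1}\|Y\|_U,\qquad
\tau_\alpha(U)=\limsup_{\ell\to\infty}\frac{-\log m_\ell(U)}{\ell^{2\alpha}}.
$$

**Theorem 1.**

A) If $T<\frac2\rho\tau_\alpha(\Gamma_1)$, null controllability fails in time $T$.

B) Let $U$ be nonempty and open, with $\overline U\subset\Gamma_1$. If $T>\frac2\rho\tau_\alpha(U)$, then (1.1) is null controllable in time $T$.

C) If $\alpha=1/2$ and $\Gamma_1$ has Lipschitz boundary, then $T_{\min}=\frac2\rho\tau_{1/2}(\Gamma_1)$.

**Corollary 1.**

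A) Let $N\ge3$, and let $\Gamma_1$ be a cap of geodesic radius $r<\pi/2$. Then

$$
T_{\min}=\begin{cases}\infty,&\alpha<1/2,\\[2pt] \dfrac2\rho\log\dfrac1{\sin r},&\alpha=1/2,\\[6pt] 0,&\alpha>1/2.\end{cases}
$$

B) If $N=2$, or if $\alpha>1/2$, then $T_{\min}=0$ for every $\Gamma_1$.

Next we ask how the critical time depends on the shape of the control set. For $N=3$ we use the stereographic coordinate $w=2(y_1+iy_2)/(1+y_3)$ on $\Gamma$, which is isometric at the north pole.

**Theorem 2.** Let $N=3$ and $\alpha=1/2$. Let $D\subset\mathbb C$ be a bounded connected Lipschitz domain containing $0$, and let $\Gamma_1=\{w\in\delta D\}$. Then, as $\delta\to0$,

$$
T_{\min}=\frac2\rho\left(\log\frac1{\delta\operatorname{cap}\overline D}+O(\delta)\right).
$$

Here cap is logarithmic capacity, and the implied constant depends only on $D$.

The obvious obstructions are the Gaussian beams, that is, the rotations of $(y_1+iy_2)^\ell$. They give a lower bound of the same form, with the circumradius of $D$ in place of its capacity. For an ellipse with semi-axes $a>b$, these two numbers are $a$ and $(a+b)/2$. The true time therefore exceeds the beam bound by $\frac2\rho\log\frac{2a}{a+b}+O(\delta)$.

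Our last result shows that $1/2$ is only the largest of a continuum of critical exponents.

**Theorem 3.** Let $N=3$, $\alpha_0\in(0,1/2]$ and $\tau_0\in(0,\infty)$. There is an open subset $\Gamma_1$ of a hemisphere such that, for every $\rho\in(0,2)$,

$$
T_{\min}=\begin{cases}\infty,&\alpha<\alpha_0,\\ 2\tau_0/\rho,&\alpha=\alpha_0,\\ 0,&\alpha>\alpha_0.\end{cases}
$$

We make no claim at $T=T_{\min}$, and we do not estimate the cost of the controls.

The main difficulty is that harmonics of different degrees are not orthogonal on $\Gamma_1$. We must show that their cancellations do not lengthen the control time. The reason is that few degrees occur among nearby time frequencies, so that these degrees can be removed by a differential operator on the sphere.

In Section 2 we set up the moment problem and give a sufficient condition for controllability. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5. The appendix contains a counting lemma for zeros of Bessel functions.

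### 1.1 Literature review

For interior control from an arbitrary open set, Miller [11] proved null controllability in any time when $1/2<\alpha<3/2$. He used the Lebeau–Robbiano spectral inequality, and that argument stops at $\alpha=1/2$. For the beam, interior control is possible in any time for all $\alpha<3/2$ [4]. For the undamped Schrödinger equation on the disk, boundary observability from any arc is due to Anantharaman, Léautaud and Macià [2]. We know of no earlier determination of a positive minimal time for (1.1).

The proof of the disk theorem in [3] uses Proposition 6 of that paper. That proposition, like Proposition 3 there, cannot hold as stated: it is contradicted by the Fourier coefficients of a nonzero function vanishing on the observation set. We use neither. Corollary 1B proves the controllability assertion for the disk, for all $\alpha\in(0,1)$, but without the cost bound stated in [3].

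The oscillation of the plate is essential to our results. The equation $u_t+A^\alpha u=0$ on the circle, with $\alpha\le1/2$, is not null controllable in any time from the complement of an interval; see [9] and its references. Alphonse and Koenig [1] control weakly dissipative heat equations from sets that are thick at many scales. The set in Theorem 3 is also built scale by scale. Positive minimal times are familiar for Grushin equations [5], where they are given by Agmon distances. Theorem 2 gives a different kind of answer.

The number $\tau_{1/2}$ is the tunneling constant $\mathfrak K_{eig}$ of Laurent and Léautaud [10] for the sphere. They obtained the lower bound $\log(1/\sin r)$ for caps from Gaussian beams, and they showed that the order $\log(1/r)$ is optimal for small balls.

Several of our tools are borrowed. Sparseness of a frequency set as a source of observability goes back to Kahane [8] and Jaffard [7]; see also [15]. Localizing functions of the Laplacian by finite propagation speed comes from [6]. Section 4 uses Vekua's complex form of elliptic equations [16]. Nazarov, Polterovich and Sodin [12] transplanted complex polynomials to spherical harmonics for a different purpose.

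## 2 Spectrum, moment problem, and separation of frequencies

### 2.1 Spectrum and weak solutions

Put $\nu_\ell=\ell+N/2-1$, and let $j_{\nu,k}$ be the $k$-th positive zero of $J_\nu$. We use the following standard facts for $\nu\ge0$ [17]: $j_{\nu,1}>\max(\nu,2)$, $j_{\nu,k+1}-j_{\nu,k}>3$, and $j_{\nu,1}/\nu\to1$ as $\nu\to\infty$.

For $x=j_{\nu_\ell,k}$ and $Y\in\mathcal H_\ell$, the function

$$
\varphi=\sqrt2\,J'_{\nu_\ell}(x)^{-1}r^{1-N/2}J_{\nu_\ell}(xr)\,Y
$$

is an eigenfunction of $A$ with eigenvalue $\omega=x^2$. Its norm is $\|Y\|$ and its normal derivative is $\sqrt2\,xY$. These functions span $L^2(\Omega)$.

By definition, $u$ solves (1.1) if each coefficient $a(t)=\int_\Omega u\varphi$ has the prescribed initial values and satisfies

$$
a''+\rho\omega^\alpha a'+\omega^2a=\sqrt2\,x\int_{\Gamma_1}(g-\omega f)Y.\tag{2.1}
$$

This is obtained from Green's formula and the symmetry formula of [3], by which the damping contributes no boundary term. It makes sense for every $\alpha\in(0,1)$.

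For an index $p=(\ell,k,\pm)$ we write $\ell_p=\ell$, $\nu_p=\nu_\ell$, $x_p=j_{\nu_\ell,k}$, $\omega_p=x_p^2$, and

$$
\lambda_p=-\tfrac\rho2\omega_p^\alpha\pm i\mu(\omega_p),\qquad \mu(\omega)=\sqrt{\omega^2-\rho^2\omega^{2\alpha}/4}.
$$

Note that $\ell_p\le\nu_p<x_p$, and that there are $O(x^2)$ indices with $x_p\le x$.

By (2.1), the controls bring the system to rest at time $T$ if and only if, for all $p$ and all $Y\in\mathcal H_{\ell_p}$,

$$
\sqrt2\,x_p\int_{\Sigma_1}e^{\lambda_p(T-t)}(g-\omega_pf)Y=-e^{\lambda_pT}\int_\Omega(u^1-\bar\lambda_pu^0)\varphi.\tag{2.2}
$$

Consider finite sums $F(t)=\sum_pe^{\lambda_pt}Y_p$ with $Y_p\in\mathcal H_{\ell_p}$. Suppose that, for every $M$,

$$
\sum_px_p^M|e^{\lambda_pT}|\,\|Y_p\|\le C_M\|F\|_{L^2(\Sigma_1)}.\tag{2.3}
$$

Set one of the controls equal to zero. Then (2.2) prescribes the pairing of the other with each $F(T-\cdot)$, and by (2.3) this pairing is a bounded functional. The Riesz theorem supplies the control. Thus (2.3) implies null controllability in time $T$.

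### 2.2 Density of the frequency set

Put $d_{pq}=|\Im\lambda_p-\Im\lambda_q|$. For $\omega\ge1$ we have $\mu'\ge\mu/\omega\ge\sqrt{1-\rho^2/4}$. Hence

$$
|\omega_p-\omega_q|\le Cd_{pq},\qquad |\omega_p^\alpha-\omega_q^\alpha|\le Cd_{pq}^\alpha,\tag{2.4}
$$

and $\omega_p+\omega_q\le Cd_{pq}$ when $p$ and $q$ have opposite signs.

Fix $b\in(0,1)$. Given $p$, let $K=x_p^b$ and

$$
E_p=\{\ell_q:\ q\ne p,\ d_{pq}\le K,\ |\ell_q-\ell_p|\le K\}.
$$

If $q\ne p$ and $\ell_q=\ell_p$, then $d_{pq}\ge cx_p$. So $\ell_p\notin E_p$ when $x_p$ is large. The following lemma is proved in the appendix.

**Lemma 1.** If $b'>\max\{b/2,(9b-1)/8\}$, then $\#E_p\le x_p^{b'}$ for all large $x_p$.

For large $x_p$ we define

$$
Q_p(\nu)=\prod_{\ell\in E_p}\frac{\nu^2-\nu_\ell^2}{\nu_p^2-\nu_\ell^2}.
$$

Then $Q_p(\nu_p)=1$, and $Q_p(\nu_\ell)=0$ for $\ell\in E_p$. The denominators have modulus at least $1$, so

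$$
|Q_p(\nu)|\le(3x_p+|\nu-\nu_p|)^{2\#E_p},\qquad\nu\ge0.\tag{2.5}
$$

The operator $\mathcal N=\sqrt{-\Delta_\Gamma+(N/2-1)^2}$ acts on $\mathcal H_\ell$ as multiplication by $\nu_\ell$. Since $Q_p$ is an even polynomial, $Q_p(\mathcal N)$ is a differential operator.

We also need a standard cutoff. For each $\sigma\in(0,1)$ there is an even $\psi\in C_0^\infty(-1,1)$ with $\psi\ge0$, $\int\psi=1$, $\hat\psi\ge0$ on $\mathbb R$, and

$$
|\hat\psi(\zeta)|\le C\exp(|\Im\zeta|-|\Re\zeta|^\sigma),\qquad\zeta\in\mathbb C.\tag{2.6}
$$

One can take the convolution square of a Gevrey bump function of order less than $1/\sigma$. We put $\psi_\epsilon(t)=\epsilon^{-1}\psi(t/\epsilon)$.

### 2.3 A sufficient condition for controllability

**Proposition 1.** Let $U\subset\Gamma$ be nonempty and open, let $\theta>0$, and let $0<\sigma_0<1$. Suppose that for all $p$ with $x_p$ large, and all finite families $Z_q\in\mathcal H_{\ell_q}$,

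$$
\|Z_p\|_U\le e^{\theta\omega_p^\alpha}\Big\|\sum_qZ_q\Big\|_{\Gamma_1}+x_p^{-3}\sum_{q\ne p}\exp(d_{pq}^{\sigma_0})\|Z_q\|_U.\tag{2.7}
$$

Then (1.1) is null controllable in every time $T>\frac2\rho(\theta+\tau_\alpha(U))$.

**Proof.** Choose $\epsilon>0$ with

$$
\theta+\tau_\alpha(U)+4\epsilon<\tfrac\rho2(T-2\epsilon),\tag{2.8}
$$

and take $\sigma>\max(\alpha,\sigma_0)$ in (2.6). Let

$$
G_{pq}=\int\psi_\epsilon(t-\epsilon)e^{(\lambda_q-\lambda_p)t}\,dt.
$$

Then $G_{pp}=1$. By (2.4) and (2.6), $|G_{pq}|\le C\exp(Cd_{pq}^\alpha-(\epsilon d_{pq})^\sigma)$.

Let $x_0$ be a large number, to be fixed below. Let $P$ be a polynomial whose zeros are exactly the $\lambda_q$ with $x_q\le x_0$. For $F$ as in (2.3), put $Z_q=G_{pq}P(\lambda_q)Y_q$. Then

$$
\sum_qZ_q=\int\psi_\epsilon(t-\epsilon)e^{-\lambda_pt}P(\partial_t)F(t)\,dt.
$$

Integrating by parts and using $\rho<2$, we bound the $L^2(\Gamma_1)$ norm of this sum by $C_Pe^{3\epsilon\omega_p^\alpha}\|F\|_{L^2(\Sigma_1)}$.

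Put $y_q=e^{-(\theta+3\epsilon)\omega_q^\alpha}|P(\lambda_q)|\,\|Y_q\|_U$, which vanishes for $x_q\le x_0$. For $x_p>x_0$, (2.7) and (2.4) give

$$
y_p\le C_P\|F\|_{L^2(\Sigma_1)}+Cx_p^{-3}\sum_q\exp\big(d_{pq}^{\sigma_0}+Cd_{pq}^\alpha-(\epsilon d_{pq})^\sigma\big)y_q,
$$

where $C$ does not depend on $x_0$. There are $O(\omega_p+R)$ indices $q$ with $d_{pq}\le R$. Hence the last term is at most $Cx_p^{-1}\max_qy_q$. We fix $x_0$ so large that this term can be absorbed, and obtain $\max_py_p\le2C_P\|F\|_{L^2(\Sigma_1)}$.

Now $|P(\lambda_p)|$ is bounded below for $x_p>x_0$, and $\ell_p^{2\alpha}\le\omega_p^\alpha$. The definition of $\tau_\alpha(U)$ therefore gives

$$
\|Y_p\|\le C\exp\big((\theta+\tau_\alpha(U)+4\epsilon)\omega_p^\alpha\big)\|F\|_{L^2(\Sigma_1)},\qquad x_p>x_0.
$$

By (2.8), the terms with $x_p>x_0$ satisfy (2.3). Moreover, their contribution to $F$ has norm at most $C\|F\|_{L^2(\Sigma_1)}$ in $L^2(\Gamma_1\times(T-2\epsilon,T))$.

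The same bound then holds for the sum of the terms with $x_p\le x_0$. This last quantity is a norm on the finite-dimensional space of families $(Y_p)_{x_p\le x_0}$. Indeed, distinct exponentials are linearly independent, distinct indices with the same $\lambda_p$ have distinct degrees, and a spherical polynomial vanishing on $\Gamma_1$ is zero. This proves (2.3). $\Box$

## 3 Proof of Theorem 1

### 3.1 Proof of part A

Suppose that, for some $s$, all states in $X^s\times X^{s-2}$ can be brought to rest in time $T$. The data and controls satisfying (2.2) form a closed subspace. By the open mapping theorem, the controls can be chosen with norm at most a constant times the norm of the data.

Take $p=(\ell,1,+)$, let $Y$ attain $m_\ell(\Gamma_1)$, and let $(u^0,u^1)=(0,\bar\varphi)$. Then (2.2) gives

$$
e^{-\rho T\omega_p^\alpha/2}\le C\omega_p^C\,m_\ell(\Gamma_1).
$$

Since $\omega_p/\ell^2\to1$, we get $\tau_\alpha(\Gamma_1)\le\rho T/2$. $\Box$

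### 3.2 Proof of part B

By Proposition 1, it suffices to prove (2.7) with $\sigma_0=3/4$ and an arbitrary $\theta>0$.

Take $b=\alpha/5$, so that $\#E_p\le K^{2/3}$ for large $x_p$ by Lemma 1. Take $\sigma=4/5$ in (2.6). Choose $\epsilon>0$ so that the $2\epsilon$-neighborhood of $U$ lies in $\Gamma_1$. Define

$$
M(\nu)=Q_p(\nu)\,\frac{\hat\psi(\epsilon(\nu-\nu_p))+\hat\psi(\epsilon(\nu+\nu_p))}{1+\hat\psi(2\epsilon\nu_p)}.
$$

This function is even and $M(\nu_p)=1$. For $\nu\ge0$ and $R=|\nu-\nu_p|$, (2.5) and (2.6) give

$$
|M(\nu)|\le C(3x_p+R)^{2K^{2/3}}e^{-(\epsilon R)^{4/5}}.
$$

Since $x_p$ is a fixed power of $K$, it follows for large $x_p$ that

$$
|M(\nu)|\le e^{-R^{3/4}}\ \text{ if }R\ge K,\qquad
\|M\|_{L^\infty}+\|M\|_{L^1}\le x_p^{-3}e^{K^{3/4}}.\tag{3.1}
$$

We can write $M(\nu)=\int_{-\epsilon}^{\epsilon}h(s)\cos(s\nu)\,ds$, with $\|h\|_{L^\infty}\le\|M\|_{L^1}$. The operator $\cos(s\mathcal N)$ has norm at most $1$ and propagates supports at unit speed. Hence $\|\cos(s\mathcal N)\Phi\|_U\le\|\Phi\|_{\Gamma_1}$ for $|s|\le\epsilon$. For large $x_p$ we obtain

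$$
\|M(\mathcal N)\Phi\|_U\le e^{K^{3/4}}\|\Phi\|_{\Gamma_1}\le e^{\theta\omega_p^\alpha}\|\Phi\|_{\Gamma_1}.
$$

For $\Phi=\sum_qZ_q$ we have $Z_p=M(\mathcal N)\Phi-\sum_{q\ne p}M(\nu_q)Z_q$. There are three cases for $q\ne p$.

- If $|\ell_q-\ell_p|>K$, then $|M(\nu_q)|\le x_p^{-3}$ by (3.1).
- If $d_{pq}>K$, then $|M(\nu_q)|\le x_p^{-3}\exp(d_{pq}^{3/4})$ by (3.1).
- Otherwise $\ell_q\in E_p$, and $M(\nu_q)=0$.

This proves (2.7). $\Box$

### 3.3 Proof of part C

We use the Bernstein–Walsh inequality [13]. It states that a polynomial $P$ of degree at most $n$ satisfies $|P(w)|\le e^{nG(w)}\max_{\mathcal K}|P|$. Here $\mathcal K\subset\mathbb C$ is compact with positive capacity, and $G$ is the Green function of the unbounded component of its complement, with pole at infinity.

**Lemma 2.** Let $\Gamma_1$ have Lipschitz boundary, and let $\varkappa>0$. There are an open set $U$ with $\overline U\subset\Gamma_1$ and a constant $C$ such that

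$$
\sup_{\Gamma_1}(|Y|+|\nabla Y|)\le Ce^{\varkappa\ell}\|Y\|_U\qquad\text{for all }\ell\text{ and all }Y\in\mathcal H_\ell.
$$

**Proof.** By the uniform cone property, there are $c,s_0\in(0,1)$ such that each $y\in\Gamma_1$ is the initial point of a unit speed geodesic $\gamma$ with $\operatorname{dist}(\gamma(s),\Gamma\setminus\Gamma_1)\ge cs$ for $0\le s\le s_0$.

Along $\gamma$ we have $Y=e^{-i\ell s}P(e^{is})$ with $\deg P\le2\ell$. The Green function for the arc $\{e^{is}:\epsilon\le s\le s_0\}$, evaluated at $1$, tends to zero with $\epsilon$. So for a small $\epsilon$, independent of $y$ and $\ell$,

$$
|Y(y)|\le e^{\varkappa\ell/2}\max_{\epsilon\le s\le s_0}|Y(\gamma(s))|.
$$

The same holds for the derivatives of $Y$ along the rotation fields. These derivatives lie in $\mathcal H_\ell$ and control $|\nabla Y|$.

Let $U$ be the set of points at distance more than $c\epsilon/2$ from $\Gamma\setminus\Gamma_1$. Interior elliptic estimates on balls of radius $c\epsilon/(4\ell+4)$ bound $|Y|+|\nabla Y|$ on $\gamma([\epsilon,s_0])$ by $C(\ell+1)^C\|Y\|_U$. The lemma follows. $\Box$

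Lemma 2 gives $\tau_{1/2}(U)\le\tau_{1/2}(\Gamma_1)+\varkappa$. Since $\varkappa$ is arbitrary, part C follows from parts A and B. $\Box$

### 3.4 Proof of Corollary 1

Write $z=y_N$ and $\mathcal C_r=\{z>\cos r\}$.

**Lemma 3.** Let $N\ge3$ and $r_0>0$. There is a constant $C$ such that, for all $r\in[r_0,\pi/2]$ and all $\ell$,

$$
(\ell+2)^{-C}\sin^\ell r\le m_\ell(\mathcal C_r)\le(\ell+2)^C\sin^\ell r.
$$

**Proof.** For the upper bound, take $(y_1+iy_2)^\ell$. Its modulus on $\mathcal C_r$ is at most $\sin^\ell r$, and its norm is comparable to $(\ell+1)^{-(N-2)/4}$.

For the lower bound, we use the standard basis of $\mathcal H_\ell$. Its elements are $(1-z^2)^{m/2}v(z)Z$, where $0\le m\le\ell$, $Z$ runs over an orthonormal basis of harmonics of degree $m$ on $S^{N-2}$, and $v$ is the Gegenbauer polynomial of degree $n=\ell-m$ and index $\lambda=m+N/2-1$. These functions are orthogonal on every cap $\mathcal C_r$. Since $v^2$ is even, it suffices to compare the integrals of $v^2(1-z^2)^{\lambda-1/2}$ over $(0,z_1)$ and $(z_1,1)$, where $z_1=\cos r$.

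Following Sonin (see [14]), put

$$
W=v^2+\frac{(1-z^2)v'^2}{n(n+2\lambda)},
$$

with $W=v^2$ if $n=0$. For $n\ge1$, Gegenbauer's equation gives $W'=4\lambda zv'^2/(n(n+2\lambda))$. Thus $W$ is nondecreasing on $[0,1]$, and the integral over $(0,z_1)$ is at most $W(z_1)$.

Let $I$ be the interval with left endpoint $z_1$ and length $(1-\cos r_0)/(2\ell+2)$. The Markov and Nikolskii inequalities for polynomials give $W(z_1)\le(\ell+2)^C\int_Iv^2$. On $I$ we have $(1-z^2)^{\lambda-1/2}\ge c\sin^{2\ell}r$. So the integral over $(0,z_1)$ is at most $(\ell+2)^C\sin^{-2\ell}r$ times the integral over $(z_1,1)$. $\Box$

For $r<\pi/2$, Lemma 3 shows that $\tau_\alpha(\mathcal C_r)$ equals $\infty$, $\log(1/\sin r)$ or $0$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Theorem 1 now gives part A of the corollary. It also gives part B for $N\ge3$, since every $\Gamma_1$ contains a closed cap.

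If $N=2$, the Riemann–Lebesgue lemma gives $m_\ell(U)^2\to|U|/2\pi$. Hence $\tau_\alpha(U)=0$ for every arc $U$, and Theorem 1B applies. $\Box$

## 4 Proof of Theorem 2

Put $c_\delta=\delta\operatorname{cap}\overline D=\operatorname{cap}(\delta\overline D)$. By Theorem 1C, we must show that

$$
|\tau_{1/2}(\Gamma_1)+\log c_\delta|\le C\delta\tag{4.1}
$$

for small $\delta$. In this section $C$ depends only on $D$, and $\ell\ge1$.

Let $v_m$ be the Gegenbauer polynomial of degree $\ell-m$ and index $m+1/2$, normalized by $v_m(1)=1$. The monotonicity of $W$ above shows that $|v_m|\le1$ on $[-1,1]$. Every $Y\in\mathcal H_\ell$ has the form

$$
Y=c_0v_0(y_3)+\sum_{m=1}^\ell\big(c_m(y_1+iy_2)^m+c_{-m}(y_1-iy_2)^m\big)v_m(y_3),
$$

and

$$
C^{-1}\ell^{-1/4}|c_\ell|\le\|Y\|\le C\sum_{|m|\le\ell}|c_m|.\tag{4.2}
$$

Substitute

$$
y_1+iy_2=\frac{w}{1+w\zeta/4},\qquad y_1-iy_2=\frac{\zeta}{1+w\zeta/4},\qquad y_3=\frac{1-w\zeta/4}{1+w\zeta/4}.
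$$

This gives a rational function $\tilde Y(w,\zeta)$ that equals $Y$ when $\zeta=\bar w$. The eigenvalue equation becomes

$$
\partial_w\partial_\zeta\tilde Y=-\frac{\ell(\ell+1)}{4(1+w\zeta/4)^2}\tilde Y.
$$

The restrictions of $\tilde Y$ to the two axes are the polynomials

$$
\phi_+(w)=\tilde Y(w,0)=\sum_{m=0}^\ell c_mw^m,\qquad
\phi_-(\zeta)=\tilde Y(0,\zeta)=\sum_{m=0}^\ell c_{-m}\zeta^m.
$$

Since $D$ is connected and Lipschitz, each $w\in\delta D$ is joined to $0$ by a smooth path $\gamma:[0,1]\to\delta D$ with $\gamma(0)=0$, $\gamma(1)=w$ and $|\gamma'|\le C\delta$. On the unit square, define $V(a,b)=\tilde Y(\gamma(a),\overline{\gamma(b)})$. Then

$$
V_{ab}=qV,\qquad|q|\le\Lambda^2,\qquad\Lambda=C\delta\ell,\tag{4.3}
$$

and

$$
V(1,1)=Y(w),\qquad V(1,0)=\phi_+(w),\qquad V(0,1)=\phi_-(\bar w).
$$

We solve (4.3) first from the axes and then from the diagonal.

*Lower bound.* Let $\phi_+$ be the monic Chebyshev polynomial of degree $\ell$ for $\delta\overline D$, and let $t_\ell$ be its maximum modulus there. Then $t_\ell^{1/\ell}\to c_\delta$ [13]. Take $c_{-m}=0$ for $m\ge1$. Then $V(0,b)=V(0,0)$, so

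$$
V(a,b)=\phi_+(\gamma(a))+\int_0^a\!\!\int_0^bqV.
$$

Iteration gives $|V|\le t_\ell\sum_n\Lambda^{2n}/(n!)^2\le t_\ell e^{2\Lambda}$. Thus $|Y|\le t_\ell e^{C\delta\ell}$ on $\Gamma_1$. Since $c_\ell=1$, (4.2) yields $\tau_{1/2}(\Gamma_1)\ge-\log c_\delta-C\delta$.

*Upper bound.* Let $Y\in\mathcal H_\ell$ be arbitrary, and put $\mathcal M=\sup_{\Gamma_1}(|Y|+|\nabla Y|)$. On the diagonal, $V$ and its first derivatives are bounded by $C\mathcal M$. For $b\le a$, (4.3) gives

$$
V(a,b)=V(b,b)+\int_b^aV_a(a',a')\,da'-\int_b^a\!\!\int_b^{a'}(qV)(a',b')\,db'\,da'.
$$

Hence $H(s)=\max_{0\le a-b\le s}|V(a,b)|$ satisfies

$$
H(s)\le C\mathcal M+\Lambda^2\int_0^s\!\!\int_0^{s'}H(s'')\,ds''\,ds'.
$$

It follows that $H(1)\le C\mathcal M\cosh\Lambda$. The same argument applies for $a\le b$. Therefore

$$
|\phi_+(w)|+|\phi_-(\bar w)|\le C\mathcal Me^{C\delta\ell},\qquad w\in\delta D.
$$

The Green function for $\delta\overline D$ is $\int\log|w-t|\,d\mu_0(t)-\log c_\delta$, where $\mu_0$ is the equilibrium measure. On $|w|=1$ it is at most $C\delta-\log c_\delta$. The same is true for the conjugate set. The Bernstein–Walsh and Cauchy inequalities now give

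$$
|c_m|\le C\mathcal Me^{C\delta\ell}c_\delta^{-\ell},\qquad|m|\le\ell.
$$

By (4.2) and Lemma 2, $\tau_{1/2}(\Gamma_1)\le-\log c_\delta+C\delta+\varkappa$ for every $\varkappa>0$. This proves (4.1). $\Box$

## 5 Proof of Theorem 3

For $\alpha_0=1/2$, take the cap with $\sin r=e^{-\tau_0}$. From now on, $\beta=2\alpha_0<1$ and $z=y_3$.

### 5.1 The control set and the lower bound

Put $\gamma=2\beta/(1-\beta)$. Choose $c_0>0$ so that $\min_{s>0}(c_0s^\gamma+s^{-2})=2\tau_0$, and let $s_0$ be the minimum point. By scaling,

$$
\min_{s>0}(c_0s^\gamma+xs^{-2})=2\tau_0x^\beta,\quad\text{attained at }s=s_0x^{(1-\beta)/2}.\tag{5.1}
$$

For $j\ge2$, let $\delta_j=\exp(-c_0j^\gamma)$. Divide $1/j<z<1$ into $n_j$ equal intervals, and keep from each an open subinterval of relative length $\delta_j$. Let $G_j\subset\Gamma$ be the resulting union of zones. Its area is at most $2\pi\delta_j$.

As $n_j\to\infty$, the indicator of $G_j$ converges weakly to $\delta_j$ times the indicator of $\{z>1/j\}$. Polynomials of bounded degree form a finite-dimensional space, so we can fix $n_j$ such that

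$$
\|\Phi\|_{G_j}^2\ge\tfrac12\delta_j\|\Phi\|^2_{\{z>1/j\}}\tag{5.2}
$$

for all spherical polynomials $\Phi$ of degree at most $2^j$. We set $\Gamma_1=\bigcup_{j\ge2}G_j$.

For $Y=(y_1+iy_2)^\ell$ we have $\|Y\|^2\asymp\ell^{-1/2}$, while by (5.1)

$$
\|Y\|_{\Gamma_1}^2\le2\pi\sum_{j\ge2}e^{-c_0j^\gamma-\ell/j^2}\le2\pi\ell e^{-2\tau_0\ell^\beta}+Ce^{-c_0\ell^\gamma/2}.
$$

Since $\gamma>\beta$, we get $\tau_{\alpha_0}(\Gamma_1)\ge\tau_0$, and $\tau_\alpha(\Gamma_1)=\infty$ for $\alpha<\alpha_0$. Theorem 1A gives the negative assertions.

### 5.2 The upper bound

Theorem 1B is of no use when $\alpha<1/2$, because every compact subset of $\Gamma_1$ lies in a cap of radius less than $\pi/2$. We shall instead prove (2.7) with $U=\Gamma$, observing on a region that approaches the equator as $x_p$ grows.

Choose $\kappa>0$ so small that $b=\beta+4\kappa$ satisfies $b<1$ and $\max\{b/2,(9b-1)/8\}<\beta$. Write

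$$
x=x_p,\qquad\ell=\ell_p,\qquad K=x^b,\qquad j=\lceil s_0x^{(1-\beta)/2}\rceil.
$$

All $o(\cdot)$ terms below are uniform as $x\to\infty$. By Lemma 1, $\#E_p\log x=o(x^\beta)$.

**Lemma 4.** Let $\Phi=\sum_{d_{pq}\le K}Z_q$, with $Z_q\in\mathcal H_{\ell_q}$. For large $x$,

$$
\|Z_p\|\le\exp\Big(\frac{x}{2j^2}+o(x^\beta)\Big)\|\Phi\|_{\{z>1/j\}}+\exp(-x^{\beta+\kappa/3})\|\Phi\|.
$$

**Proof.** Components with different azimuthal numbers $m$ are orthogonal on $\Gamma$ and on $\{z>1/j\}$. It therefore suffices to treat one $m$ with $|m|\le\ell$, uniformly in $m$.

Let $e_n\in\mathcal H_n$, $n\ge|m|$, be the usual orthonormal harmonics with this azimuthal number. They satisfy

$$
ze_n=a_{n+1}e_{n+1}+a_ne_{n-1},\qquad a_n^2=\frac{n^2-m^2}{4n^2-1},
$$

and $a_n^2\le(n-|m|)/n$ for $n\ge1$. Put $L=\ell-|m|$ and $B_R=\sqrt{(L+R)/(\ell+R)}$. Then $B_R$ is nondecreasing in $R$, and

$$
\|z^Re_\ell\|\le(2B_R)^R,\qquad R=1,2,\dots.\tag{5.3}
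$$

Set $\epsilon=x^{-3\kappa}B_K$ and $z_1=1/j+2\epsilon$. Since $K/(2x)\le B_K^2\le1$, we have $z_1=o(B_K)$.

Choose $\sigma$ in (2.6) with $\sigma(\beta+\kappa)>\beta+\kappa/2$. Let $\chi=\mathbf 1_{[1/j+\epsilon,\,2]}*\psi_\epsilon$. Then $0\le\chi\le1$, $\chi=1$ on $[z_1,1]$, $\chi$ is supported in $z>1/j$, and $|\hat\chi(\xi)|\le Ce^{-|\epsilon\xi|^\sigma}$. Our test function is built from

$$
h=\chi(z)e_\ell=\sum_nh_ne_n.
$$

Note that $h_\ell=\int\chi|e_\ell|^2\ge\|h\|^2$.

*Step 1: the central coefficient.* We claim that

$$
h_\ell\ge\exp(-x/j^2-o(x^\beta)).\tag{5.4}
$$

Suppose first that $L\le K$. Then $\ell\epsilon^2\le2Kx^{-6\kappa}=o(x^\beta)$. Since $x/j^2=O(x^\beta)$, we get $\ell z_1^2\le x/j^2+o(x^\beta)$. Lemma 3 gives $h_\ell\ge x^{-C}(1-z_1^2)^\ell$, and (5.4) follows because $z_1\to0$.

Suppose next that $L>K$. Then $\|ze_\ell\|^2\ge a_\ell^2\ge L/(4\ell)\ge B_K^2/8$. By (5.3) with $R=2$,

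$$
B_K^2/8\le\int z^2|e_\ell|^2\le z_1^2+4B_K^2\|e_\ell\|_{\{|z|>z_1\}}.
$$

Since $z_1=o(B_K)$ and $|e_\ell|$ is even in $z$, we get $h_\ell\ge c>0$. This proves (5.4).

*Step 2: the distant coefficients.* Let $R=|n-\ell|>K$. Then $z^ke_\ell$ is orthogonal to $e_n$ for $k<R$. Taylor's formula and (5.3) give

$$
|\langle e^{i\xi z}e_\ell,e_n\rangle|\le\frac{(2|\xi|B_R)^R}{R!}\le2^{-R}\qquad\text{for }|\xi|\le\frac R{12B_R}.
$$

For the remaining $\xi$ we use the trivial bound $1$. Since $\epsilon\le B_R$, Fourier inversion yields

$$
|h_n|\le C\epsilon^{-1}\exp\big(-c(\epsilon R/B_R)^\sigma\big).
$$

Now $B_R^2\le(R/K)B_K^2$, so $\epsilon R/B_R\ge x^{\beta+\kappa}\sqrt{R/K}$. Also $\epsilon^{-1}\le x^C$, and by (2.5)

$$
\log|Q_p(\nu_n)|\le o(x^\beta)\big(1+\log(R/K)\big).
$$

By the choice of $\sigma$, for large $x$,

$$
\sum_{|n-\ell|>K}|Q_p(\nu_n)h_n|\le\eta:=\exp(-x^{\beta+\kappa/2}).\tag{5.5}
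$$

*Step 3: testing.* The function $\tilde h=Q_p(\mathcal N)h$ is supported in $\{z>1/j\}$, because $Q_p(\mathcal N)$ is a differential operator. By (2.5) and (5.5),

$$
\|\tilde h\|\le e^{o(x^\beta)}h_\ell^{1/2}+\eta.
$$

Let $\Phi_m=\sum c_ne_n$ be the component of $\Phi$ with azimuthal number $m$. Since $\ell\notin E_p$, we have $c_\ell=\langle Z_p,e_\ell\rangle$. If $0<|n-\ell|\le K$, then either $c_n=0$ or $n\in E_p$, so $c_nQ_p(\nu_n)=0$. Hence

$$
|\langle\Phi_m,\tilde h\rangle-c_\ell h_\ell|\le\eta\|\Phi_m\|.
$$

It follows that

$$
|c_\ell|\le e^{o(x^\beta)}h_\ell^{-1/2}\|\Phi_m\|_{\{z>1/j\}}+2\eta h_\ell^{-1}\|\Phi_m\|.
$$

We insert (5.4) and take the $\ell^2$ norm in $m$. $\Box$

We can now finish the proof of Theorem 3. For large $x$, (2.4) shows that $\Phi$ has degree at most $2x\le2^j$. By (5.2) and (5.1), Lemma 4 becomes

$$
\|Z_p\|\le e^{(\tau_0+o(1))x^\beta}\|\Phi\|_{\Gamma_1}+\exp(-x^{\beta+\kappa/3})\|\Phi\|.
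$$

For an arbitrary finite family $(Z_q)$ we have

$$
\|\Phi\|_{\Gamma_1}\le\Big\|\sum_qZ_q\Big\|_{\Gamma_1}+\sum_{d_{pq}>K}\|Z_q\|,\qquad
\|\Phi\|\le\|Z_p\|+\sum_{q\ne p}\|Z_q\|.
$$

The resulting multiple of $\|Z_p\|$ on the right can be absorbed. Fix $\sigma_0\in(\beta/b,1)$. When $d_{pq}>K$ and $x$ is large,

$$
2e^{(\tau_0+o(1))x^\beta}\le x^{-3}\exp(d_{pq}^{\sigma_0}).
$$

Thus (2.7) holds with $U=\Gamma$. It holds for every $\theta>\tau_0$ if $\alpha=\alpha_0$, and for every $\theta>0$ if $\alpha>\alpha_0$. Since $\tau_\alpha(\Gamma)=0$, Proposition 1 completes the proof. $\Box$

## 6 Appendix

**Proof of Lemma 1.** Write the Hankel function as $H_\nu^{(1)}(x)=Me^{i\vartheta}$, with $M>0$ and $\vartheta(\nu,x)$ smooth and real. The zeros of $J_\nu$ are the points where $\vartheta/\pi+1/2$ is an integer. With $K_0$ the Macdonald function, put

$$
I_\pm=\int_0^\infty K_0(2x\sinh t)e^{\pm2\nu t}\,dt,\qquad I=I_++I_-.
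$$

We use the formulas of Nicholson and Watson [17, §13.73],

$$
J_\nu^2+Y_\nu^2=\frac4{\pi^2}I,\qquad J_\nu\,\partial_\nu Y_\nu-Y_\nu\,\partial_\nu J_\nu=-\frac4\pi I_-,
$$

where $Y_\nu$ is the Bessel function of the second kind. Together with the Wronskian, they give

$$
\partial_x\vartheta=\frac\pi{2xI},\qquad\partial_\nu\vartheta=-\pi\frac{I_-}I.\tag{6.1}
$$

The function $I$ increases in $\nu\ge0$ and decreases in $x$. Recall also that $K_0$ is positive and decreasing, that $K_0(s)\le Cs^{-1/2}e^{-s}$ for $s>0$, and that $K_0(s)\ge cs^{-1/2}e^{-s}$ for $s\ge1$.

By (2.4), we can fix $x$ with $x^2=\omega_p+CK$ such that every $q$ with $d_{pq}\le K$ satisfies $0\le x-x_q\le CK/x$. From now on $I$ and $I_\pm$ are evaluated at this $x$, with $0\le\nu\le x$, and primes denote derivatives in $\nu$. Put $h(\nu)=\vartheta(\nu,x)/\pi+1/2$.

*Step 1: convexity.* Restricting the integrals to $0<t<1/x$ gives $I\ge c/x$ and $|I_-'|\ge c/x^2$. The bound $\sinh t\ge t+t^3/6$ gives $I\le C$. By (6.1),

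$$
h'=-\frac{I_-}I,\qquad h''=\frac{I_+|I_-'|+I_-I_+'}{I^2}.
$$

Since $I_+\ge I/2$ and $|I_-'|\le I_+'$, we obtain

$$
\frac c{x^2I}\le h''\le\frac{I_+'}I.\tag{6.2}
$$

For $\ell\in E_p$, integrating $\partial_x\vartheta$ from the corresponding zero $x_q$ to $x$ gives

$$
\operatorname{dist}(h(\nu_\ell),\mathbb Z)\le\frac{CK}{x^2I(\nu_\ell)}\le\frac{CK}x.\tag{6.3}
$$

*Step 2: the slope varies little.* Put $R=\sqrt{Kx}$. If $\nu\le x-R$, then

$$
I_+'\le C\int_0^\infty t(xt)^{-1/2}e^{-2Rt}\,dt\le Cx^{-1/2}R^{-3/2},
$$

so $h''\le Cx^{1/2}R^{-3/2}$.

If $\nu\ge x-R$, restricting $I_+$ to $1/(2R)<t<1/R$ and using $x\le R^3$ gives $I_+\ge c(xR)^{-1/2}$. Also $I_-\le\int_0^\infty K_0(2xt)\,dt\le C/x$. So $|h'|\le C(R/x)^{1/2}$ in this range.

Combining the two ranges, on any subinterval of $[0,x]$ of length at most $2K$,

$$
\operatorname{osc}h'\le C(K/x)^{1/4}.\tag{6.4}
$$

*Step 3: counting pairs.* Split $\{\nu\in[0,x]:|\nu-\nu_p|\le K\}$ into $O(\log x)$ intervals, on each of which $I$ varies by a factor of at most $2$. Fix one such interval $\mathcal J$, and put $\gamma=1/(x^2\min_{\mathcal J}I)$. Let $n$ be the number of $\ell\in E_p$ with $\nu_\ell\in\mathcal J$. Set $H=\min\{K,(x/K)^{1/4}\}$.

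For an integer $k\in[1,H]$, consider $D(\nu)=h(\nu+k)-h(\nu)$ on $\mathcal J\cap(\mathcal J-k)$. By (6.2), $D'\ge ck\gamma$. By (6.4), the oscillation of $D$ is $O(1)$.

If $\ell$ and $\ell+k$ are both among the $n$ degrees, then (6.3) shows that $D(\nu_\ell)$ is within $CK\gamma<1$ of an integer. Only $O(1)$ integers can occur, and each occurs for $O(K/k)$ values of $\ell$. Summing over $k$, there are $O(K\log x)$ pairs of these degrees at distance at most $H$, including the diagonal pairs.

Now cut $\mathcal J$ into $O(K/H)$ pieces of length at most $H$. The Cauchy–Schwarz inequality gives $n^2\le C(K/H)K\log x$. Summing over the intervals $\mathcal J$, we obtain

$$
\#E_p\le C(\log x)^{3/2}\max\{K^{1/2},\,K^{9/8}x^{-1/8}\}.
$$

Since $K=x_p^b$ and $x/x_p\to1$, the lemma follows. $\Box$
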